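# How many subjects does it take to bound the probability an individual benefits from treatment across many sub-groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability an individual benefits from treatment (PIBT) can only be bounded, and the bounds tighten when the population is divided into sub-groups. Existing finite-sample power analyses pay for $L$ sub-groups with a sample size at least proportional to $L$. We determine, up to universal constants, the sample size needed to learn the tightened bounds to a margin of error $\varepsilon$, for arbitrary real-valued outcomes. Let $H=2+\log\min\{L,1/\varepsilon\}$. If subjects can be recruited by sub-group according to a plan made in advance, the answer is $\varepsilon^{-2}H\log H$. If recruitment may respond to outcomes, it is $\varepsilon^{-2}H$. Both stay bounded as the number of sub-groups, or the dimension of the covariates, grows. If subjects arrive at random, the answer for small $\varepsilon$ is $\varepsilon^{-2}L/\log L$, which is less than the plug-in estimator needs. In all three cases real-valued outcomes cost no more than binary ones. No smoothness or margin condition is used, and the estimators run in nearly linear time.

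## 1 Introduction

### 1.1 Motivation

A positive average effect is compatible with a treatment that helps nearly everyone, and with one that helps very few. To separate these situations we must ask about the individual effect $Y(1)-Y(0)$, where $Y(w)$ is the potential outcome under treatment $w\in\{0,1\}$.

**Definition 1 (PIBT).** For a threshold $\delta\in\mathbb R$, let $\theta(\delta):={\rm pr}\{Y(1)-Y(0)>\delta\}$.

No subject reveals both potential outcomes, so $\theta(\delta)$ is not identified. It lies between the bounds of Makarov (1982). These tighten when they are computed within sub-groups defined by a pre-treatment covariate $X$ and then averaged (Fan and Park, 2010).

Ruiz and Madrid Padilla (2022) asked how to tell whether estimated bounds are wide by nature or by chance. Their answer is a margin of error that depends only on sample sizes, and so permits a power analysis before any data are seen. In their application they form twenty sub-groups and average the resulting confidence limits. For a balanced experiment with $L$ equal sub-groups, their margin is $\varepsilon$ at level $1-\alpha$ when
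$$n=4L\log(4L/\alpha)/\varepsilon^2. \tag{1}$$
Informative bounds call for many sub-groups, and (1) makes many sub-groups expensive. This paper finds out how much of that expense is unavoidable.

### 1.2 Overview of our contributions

Proposition 1 gives matching upper and lower bounds on the sample size under three ways of obtaining subjects. Throughout,
$$H:=2+\log\min\{L,1/\varepsilon\}.$$

| How subjects are obtained | Necessary and sufficient sample size |
|---|---|
| Recruited by sub-group, sequentially | $\varepsilon^{-2}H$ |
| Recruited by sub-group, planned in advance | $\varepsilon^{-2}H\log H$ |
| Sampled at random, with $\varepsilon\log(eL)$ small | $\varepsilon^{-2}L/\log(eL)$ |

Control over recruitment therefore reduces the price of sub-groups exponentially. Looking at outcomes during recruitment saves exactly one more iterated logarithm.

The difficulty is that each sub-group's bound is a maximum over a continuum of outcome values, with arbitrary ties and near-ties. Two new lemmas deal with it. Lemma 4 tracks a near-maximizer through any number of sample sizes at a bounded total cost in variance. Lemma 5 extends the mean of a reweighted plug-in estimator to complex sample sizes, with an error bound that does not depend on the outcome distributions.

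Section 2 gives the estimators and results, including guarantees that hold for all $\delta$ at once. Section 3 applies them to continuous covariates. The proofs are in the appendices.

#### 1.2.1 Existing work: covariate-assisted bounds and averages of maxima

Kallus (2022) and Ge and Díaz (2026) study covariate-assisted bounds for binary outcomes. Ji, Lei and Spector (2023) and Fava (2024) treat general outcomes by learning an optimizer on one part of the data and evaluating it on another. Their intervals remain valid when the learner is poor, and Fava gives a finite-sample version. How close they come to the sharp bounds depends on the learner. Caughey et al. (2023) and Du and Li (2026) take the different view that assignment is the only source of randomness.

Our recruitment designs are built on multilevel Monte Carlo (Giles, 2008), which has been applied to nested expectations by Bujok, Hambly and Reisinger (2015) and Giles and Goda (2019). Unequal replication is also studied for a distribution of means in arXiv:2612.50815. Giles and Goda obtain cost $\varepsilon^{-2}$ for a maximum of finitely many means under conditions that make near-ties rare. Without such conditions the standard multilevel argument gives $\varepsilon^{-2}H^2$ for our problem. Polylogarithmic cost is thus within reach of known methods. To our knowledge, the improvement on that cost, the two lower bounds and the gap between them are new. The random ordering in our estimator comes from online algorithms (Borodin, Linial and Saks, 1992; Bartal et al., 1997). Its scale-dependent tolerances are in the spirit of Dümbgen and Spokoiny (2001).

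Under random sampling with binary outcomes, the problem is essentially that of estimating an $\ell_1$ distance. There the logarithmic gain is known (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). Our lower bound for random sampling is the moment-matching argument of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The upper bounds in that literature approximate functions of one or two variables by polynomials, whereas each of our sub-groups has an infinite-dimensional parameter. We instead combine extrapolation in the noise level (Cook and Stefanski, 1994), exponential weights (Rubin, 1981) and the weighted energy method of Davies (1987).

### 1.3 Assumptions

A fixed map $\ell(\cdot)$ sends covariates to sub-groups $1,\dots,L$. Sub-group $l$ has share $p_l>0$, and within it $Y(w)$ has distribution function $F_{wl}$. The $F_{wl}$ are arbitrary. We always use Assumption 1, together with one of the other two.

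**Assumption 1 (No interference and consistency).** A subject's potential outcomes do not depend on the treatment of others, and a subject given treatment $W$ reveals $Y=Y(W)$.

**Assumption 2 (Recruitment by sub-group).** The shares are known. Each request $(l,w)$ enrolls a new subject and returns an independent draw from $F_{wl}$. A design is *planned* if its requests, which may be randomized, are fixed before any outcome is seen. It is *sequential* if requests may depend on earlier outcomes.

**Assumption 3 (Random sampling with known propensity scores).** Subjects are independent draws from the population, and $\{Y(0),Y(1)\}$ is independent of $W$ given $X$. The score $e(x)={\rm pr}(W=1\mid X=x)$ is known and lies in $[\eta,1-\eta]$, where $0<\eta\le1/2$. The shares may be unknown.

The symbols $\lesssim$ and $\asymp$ hide universal constants. The letters $c$ and $C$ in inequalities denote positive universal constants that may change from line to line.

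## 2 PIBT bounds with many sub-groups

### 2.1 Overview

We first state the targets and describe two estimators, one for recruited subjects and one for sampled subjects. We then give their guarantees and the resulting power analysis.

### 2.2 The target bounds on PIBT and their estimators

The sharp bounds on $\theta(\delta)$ given the sub-group label are
$$\theta^L(\delta)=\sum_lp_l\sup_y\{F_{0l}(y)-F_{1l}(y+\delta)\},$$
$$\theta^U(\delta)=1-\sum_lp_l\sup_y\{F_{1l}(y+\delta)-F_{0l}(y-)\}.$$
The left limit matters when outcomes have atoms (Zhang and Richardson, 2024).

Within a sub-group, order subjects by $Y-\delta W$. At ties put treated subjects first, and break remaining ties at random. Our estimators use the outcomes only through this order. By Lemma 1 in Appendix A, we may regard control and treated subjects as points of $[0,1]$ whose laws $P_0$ and $P_1$ sum to twice Lebesgue measure. With $f_l(u):=P_0[0,u]-P_1[0,u]$,
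$$\theta^L(\delta)=\sum_lp_l\max f_l,\qquad \theta^U(\delta)=1-\sum_lp_l\max(-f_l).$$
We describe the estimation of $\theta^L$. Exchanging the arms gives $\theta^U$.

**The estimator for recruited subjects.** Fix an integer $m$, which will be of order $\varepsilon^{-2}$. If $L>m$, draw $m$ sub-groups independently according to the shares and treat them as the population, each with share $1/m$. We may then assume $L\le m$. Put
$$J=\max\{2,\lceil\log_9L\rceil\},\qquad k_j=9^j\lceil m/L\rceil .$$
Let $B=2^R$ be the power of two in $[J,2J)$, and let $j_0=\min\{J,\lceil\log_9B^3\rceil\}$. Let $i^*\ge0$ be the least integer with $2^{i^*}\ge\log J$. The universal constant $z\ge 1$ is fixed in the proof of Lemma 4.

A *batch* of size $k$ consists of $k$ new subjects per arm from one sub-group, and $\hat f$ denotes its empirical version of $f$. Maximizers are taken leftmost. A *run* in a sub-group produces points $y_0,y_1,\dots$ and corrections $\Delta_0,\Delta_1,\dots$ as follows.

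1. For $j\le j_0$, let $y_j$ maximize $\hat f$ for a batch of size $k_j$.

2. Before level $j_0+1$, draw a pilot batch of size $B^3$. Cut $[0,1]$ into $B$ closed cells at its pooled empirical quantiles. Make the cells, from left to right, the leaves of a binary tree of depth $R$. Set $d(a,b)=2^{-r}$, where $r$ is the depth of the smallest node containing cells $a$ and $b$. At each internal node toss a fair coin to decide which child comes first. This defines a random order $\preceq$ on the cells. Let $c_{j_0}$ be the first cell.

3. At level $j>j_0$, write $\hat f(a)$ for the maximum of $\hat f$ over cell $a$. Call $a$ *plausible* in a batch if
$$\hat f(b)-\hat f(a)\le2z\,d(a,b)^{1/3}k_j^{-1/2}\quad\text{for all cells }b.$$
Draw batches of sizes $k_j,2k_j,\dots,2^{i^*}k_j$ in turn. As soon as $c_{j-1}$ is plausible in one of them, stop and set $c_j=c_{j-1}$. If this never happens, let $c_j$ be the $\preceq$-first plausible cell of the last batch. Then let $y_j$ maximize $\hat f$ over $c_j$ for a further batch of size $k_j$.

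4. At each level use one more batch of size $k_j$ to compute $\Delta_0=\hat f(y_0)$, or $\Delta_j=\hat f(y_j)-\hat f(y_{j-1})$ for $j\ge1$.

The estimator is
$$\hat\theta^L(\delta)=\sum_lp_l\bar\Delta_{0l}+\sum_{j=1}^J\bar\Delta_j. \tag{2}$$
Here $\bar\Delta_{0l}$ averages $\Delta_0$ over $\lceil Lp_l\rceil$ runs in sub-group $l$. The term $\bar\Delta_j$ averages $\Delta_j$ over $N_j$ runs, each carried to level $j$ in a sub-group drawn according to the shares. We take $N_j=j_0\lceil m/k_j\rceil$ for $j\le j_0$ and $N_j=\lceil m/k_j\rceil$ afterwards. All runs are independent.

This design is sequential only because step 3 may stop early. Its planned version recruits every batch of step 3.

**The estimator for sampled subjects.** Let $m=\eta n/2$ and $K=\max\{1,\lfloor c_0\log L\rfloor\}$, for a small universal $c_0>0$. For $r=0,\dots,6K$ set
$$t_r=-\tfrac1{10}+\tfrac r{30K},\qquad s_r=2-2t_r.$$
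Take the first $N$ subjects, where $N$ is Poisson with mean $n/(2s_r)$. Keep a treated subject with probability $\eta/e(X)$ and a control with probability $\eta/\{1-e(X)\}$. Give each kept subject an independent exponential weight with mean $s_r$, signed positive for controls and negative for the treated. In each sub-group find the largest partial sum of the signed weights in the order above, counting the empty sum. Let $T_r$ be the total of these maxima divided by $m$. If $N>n$, set $T_r=0$.

Fix a smooth $\omega:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\omega(0)=1$. For a power series $\psi(t)=\sum_j\psi_jt^j$ define $\Omega_K\psi=\sum_j\omega(j/K)\psi_j$. Let $\pi_r$ be the Lagrange basis polynomials for the nodes $t_r$. The estimator is
$$\hat\theta^L(\delta)=\sum_{r=0}^{6K}(\Omega_K\pi_r)\,T_r. \tag{3}$$

**Remark 1 (Computational complexity).** Estimator (2) needs a sort and $B^2$ comparisons per batch of step 3, and these batches have size at least $B^3$. Estimator (3) needs one sort and $6K+1$ passes, once its data-independent coefficients are tabulated. At the sample sizes below, both take $O(n\log n)$ operations for a given $\delta$.

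### 2.3 The main result

Fix $\delta$. Say that a procedure has *margin $\varepsilon$* if, for all outcome distributions,
$${\rm pr}\left\{|\hat\theta^L(\delta)-\theta^L(\delta)|\vee|\hat\theta^U(\delta)-\theta^U(\delta)|\le\varepsilon\right\}\ge0.9 .$$
The *required sample size* is the least $n$ for which this can be achieved with at most $n$ subjects, whatever the shares and, under Assumption 3, the propensity score.

**Proposition 1 (The required sample size).** There is a universal $\varepsilon_0>0$ such that the following hold for all $L\ge1$ and $0<\varepsilon\le\varepsilon_0$.

**Case 1: sequential recruitment.** Under Assumption 2, the required sample size is
$$n_{\rm seq}\asymp H/\varepsilon^2 .$$

**Case 2: planned recruitment.** Under Assumption 2, the required sample size is
$$n_{\rm plan}\asymp H\log H/\varepsilon^2 .$$

**Case 3: random sampling.** Under Assumption 3,
$$n_{\rm rand}\lesssim\frac L{\eta\,\varepsilon^2\log(eL)}.$$
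The reverse inequality holds when $\varepsilon\le\varepsilon_0/\log(eL)$.

Estimator (2) attains Cases 1 and 2, and estimator (3) attains Case 3. All three lower bounds hold already for estimating $\theta^L(\delta)$ alone, with known equal shares and two-valued outcomes in each arm.

The level $0.9$ can be raised to $1-\alpha$ by taking the median of $O\{\log(1/\alpha)\}$ independent repetitions.

**Remark 2 (Confidence intervals for PIBT).** With probability at least $0.9$, the interval $[\hat\theta^L(\delta)-\varepsilon,\ \hat\theta^U(\delta)+\varepsilon]$ contains $\theta(\delta)$ and exceeds the sharp interval by at most $2\varepsilon$ at each end. Any further width is not due to chance.

Conversely, consider a 95% lower confidence limit for $\theta(\delta)$ that is valid for every joint law and exceeds $\theta^L(\delta)-\varepsilon$ with probability $0.95$. For two-valued outcomes some joint law attains $\theta^L(\delta)$. The limit therefore estimates $\theta^L(\delta)$ within $\varepsilon$ with probability $0.9$, and the lower bounds apply to it.

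As in Ruiz and Madrid Padilla (2022), one may wish to choose $\delta$ after seeing the data.

**Proposition 2 (All thresholds at once).** Consider the event
$$\sup_\delta\left\{|\hat\theta^L(\delta)-\theta^L(\delta)|\vee|\hat\theta^U(\delta)-\theta^U(\delta)|\right\}\le\varepsilon .$$

(a) A planned design with $C\varepsilon^{-2}H\log H\,\log\{1/(\alpha\varepsilon)\}$ subjects achieves it with probability at least $1-\alpha$.

(b) Under random sampling, estimator (3) achieves it with probability at least $0.9$ if $n\ge CL/\{\eta\varepsilon^2\log(eL)\}$ and $\log n\le L^{1/3}$.

### 2.4 A power analysis with Proposition 1

Like (1), Proposition 1 involves no unknown feature of the outcomes. When $L\ge n$, the best margins available from $n$ recruited subjects have order
$$\left(\frac{\log n}n\right)^{1/2}\ \text{sequentially},\qquad\left(\frac{\log n\,\log\log n}n\right)^{1/2}\ \text{with a plan}.$$
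These are close to the margin $n^{-1/2}$ for bounds that ignore covariates.

The optimal designs are very unbalanced. Up to iterated logarithms, about $m/k_j$ randomly chosen sub-groups receive about $k_j$ subjects each. Many small samples measure the variation between sub-groups, and a few large ones measure the bias of the small ones. For this reason each sub-group must be able to supply on the order of $\varepsilon^{-2}$ subjects, again up to iterated logarithms, although few are asked to.

Under random sampling, estimator (3) has margin of order $[L/\{\eta n\log(eL)\}]^{1/2}$. It can be consistent with fewer subjects than sub-groups. By comparison, in a balanced experiment with equal shares, $n\ge L$ and fair-coin outcomes, the plug-in estimator has bias of order $(L/n)^{1/2}$.

## 3 Application: bounds that use all of the covariates

Let $\theta^L_X(\delta)$ and $\theta^U_X(\delta)$ be the bounds obtained by using $F_w(\cdot\mid x)$ in place of $F_{wl}$ and averaging over $X$. They are the tightest bounds that the covariates allow.

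**Corollary 1 (A sample size free of the dimension).** Suppose the law of $X$ is known and one of the following holds.

(i) Subjects can be recruited at any chosen value of $X$, as when $X$ identifies a clinic or a school.

(ii) $X\in[0,1]^q$, subjects can be recruited from any chosen cube, and for some known $A,s>0$,
$$\sup_y|F_w(y\mid x)-F_w(y\mid x')|\le A\|x-x'\|^s\qquad(w=0,1).$$

Then $\theta^L_X(\delta)$ and $\theta^U_X(\delta)$ can be estimated with margin $\varepsilon$ from $C\varepsilon^{-2}\log(1/\varepsilon)$ sequentially recruited subjects. A planned design needs at most $C\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$. The constant does not depend on $q$, $s$ or $A$.

Dimension and smoothness determine how closely recruits must be matched, and hence how large a pool is needed to find them. They do not affect this bound on the number enrolled.

## 4 Discussion

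The cost of sharpening PIBT bounds with sub-groups depends far more on how subjects are obtained than on the outcome being measured. Several questions remain. Our constants are universal but have not been optimized, and the estimators would need numerical calibration before they replace (1) in practice. We do not know whether the extra logarithm in Proposition 2(a) is necessary. It would also be useful to treat sub-groups that can supply only a limited number of subjects, and propensity scores that must be estimated.

## Appendix A The Makarov bounds in terms of ranks

**Lemma 1.** Fix a sub-group and $\delta$. Subjects can be mapped to $[0,1]$, almost surely preserving the order of Section 2.2, so that the control and treated laws satisfy $P_0+P_1=2\,{\rm Leb}$. Moreover $f(u)=P_0[0,u]-P_1[0,u]$ satisfies
$$\max f=\sup_y\{F_0(y)-F_1(y+\delta)\},\qquad\max(-f)=\sup_y\{F_1(y+\delta)-F_0(y-)\}.$$

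*Proof.* Write $G(y)=F_1(y+\delta)$. Let $\xi$ be a subject's uniform tie-breaker and $y$ its value of $Y-\delta W$. Send a treated subject to
$$\tfrac12[F_0(y-)+G(y-)+\xi\{G(y)-G(y-)\}],$$
and a control to
$$\tfrac12[F_0(y-)+G(y)+\xi\{F_0(y)-F_0(y-)\}].$$
This is the probability integral transform for the equal mixture of the two arms in our order. The mixture has no atoms once ties are broken, so its image is uniform.

Over the stretch belonging to $y$, the function $f$ falls linearly from $F_0(y-)-G(y-)$ to $F_0(y-)-G(y)$. It then rises linearly to $F_0(y)-G(y)$. These stretches cover $(0,1)$. The first value is a limit of values of the third kind, and $f(0)=f(1)=0$ are limits as $y\to\mp\infty$. Both identities follow. ∎

## Appendix B Proofs of the main theoretical results

### B.1 Overview

Lemmas 2–4 concern estimator (2), and Lemmas 5 and 6 concern estimator (3). Besides textbook inequalities we use three known results.

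- **DKW inequality** (Massart, 1990). The empirical distribution function of $k$ independent draws satisfies ${\rm pr}(\|\hat F-F\|_\infty>x)\le2e^{-2kx^2}$.
- **Moment matching** (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|t|$). For each $K\ge1$ there are two laws on $[-1,1]$ whose moments agree up to order $K$ and whose first absolute moments differ by at least $c/K$.
- **VC inequality** (Vapnik and Chervonenkis, 1971). Suppose a class of events produces at most $\Gamma$ patterns on any $2Q$ points. The probability that some frequency in $Q$ independent trials is off by $0.4$ or more is at most $C\Gamma e^{-cQ}$.

### B.2 Some key lemmas

**Lemma 2 (A local DKW inequality).** Let $I$ be an interval of length at most $p$. For a batch of size $k$, the oscillation of $\hat f-f$ over $I$ exceeds $x$ with probability at most $C\exp\{-ckx^2/(p+x)\}$.

*Proof.* Consider one arm, with law $P$ and $N$ points in $I$. Its oscillation is at most $|N/k-P(I)|+2(N/k)D$, where $D$ is the Kolmogorov error of these $N$ points for $P(\cdot\mid I)$. Since $P(I)\le2p$, Bernstein's inequality bounds the first term by $x/4$ outside an event of the stated probability. Then $N\le k(2p+x/4)$. The DKW inequality given $N$ bounds the second term by $x/4$ outside another such event. ∎

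**Lemma 3 (Following nested sets in a random order).** Let $(S_h)_{h\in\mathbb Z}$ be fixed, non-empty, decreasing sets of cells, and let $a_h$ be the $\preceq$-first cell of $S_h$. Put $D(a,b)=d(a,b)^{2/3}1\{a\ne b\}$. Then
$$E\sum_hD(a_{h-1},a_h)\lesssim1,\qquad E\,\#\{h:a_{h-1}\ne a_h\}\le(3/2)^R .$$

*Proof.* We find $a_h$ by descending from the root and entering the earlier child whenever it meets $S_h$. Call a node visited if it contains some $a_h$. This event depends only on the coins of its proper ancestors.

Both children of a visited node are visited only if the earlier one stops meeting the sets $S_h$ strictly before the later one does. At most one outcome of the node's coin has this property. The expected number of visited nodes at depth $r$ is therefore at most $(3/2)^r$.

The sequence $a_h$ is non-decreasing for $\preceq$. So it has fewer jumps than visited cells, and it passes between the two children of a node at most once. The first sum has mean at most $\sum_r(3/2)^r2^{-2r/3}$, which is finite because $3/2<2^{2/3}$. ∎

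**Lemma 4 (Tracking the maximum at bounded total variance).** Consider a run in any sub-group, and let $n_j$ be the number of subjects it uses at level $j$. Charge the pilot to level $j_0+1$. Then:

(a) $E\{\max f-f(y_j)\}^4\lesssim k_j^{-2}$ for $j\ge0$, and $k_jE\Delta_j^2\lesssim1$ for $j\ge1$;

(b) $\sum_{j=j_0+1}^Jk_jE\Delta_j^2\lesssim1$;

(c) $n_j\lesssim k_j\log J$ always, and $\sum_{j=0}^JEn_j/k_j\lesssim J$.

*Proof.* For the analysis, imagine that every batch of step 3 is drawn. Write $f(a)$ for the maximum of $f$ over cell $a$.

*Part (a).* For $j\le j_0$, the shortfall $\max f-f(y_j)$ is at most $2\|\hat f-f\|_\infty$. For $j>j_0$, the cell $c_j$ is plausible in some batch of level $j$. The shortfall is then at most $2zk_j^{-1/2}$ plus twice the sum of $\|\hat f-f\|_\infty$ over the batches of step 3. Their sizes increase geometrically from $k_j$, so the DKW inequality gives the first claim. The second follows from
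$$E(\Delta_j^2\mid\text{steps 1–3})\le\{f(y_j)-f(y_{j-1})\}^2+2|y_j-y_{j-1}|/k_j. \tag{4}$$

*The noise in a batch.* From now on assume $j_0<J$, since otherwise (b) and (c) are immediate. Call the pilot good if all cells have length at most $2/B$. By the DKW inequality this fails with probability at most $4e^{-B/2}\lesssim J^{-2}$. Condition on a good pilot and on $\preceq$. A node at depth $r$ then has length at most $2^{1-r}$.

For a batch of size $k\ge B^3$, define
$$Z=k^{1/2}\max_{\text{nodes }v}2^{{\rm depth}(v)/3}\,{\rm osc}_v(\hat f-f).$$
For $r\le R$ we have $k^{1/2}2^{-r/3}\ge B2^{r/6}$. Lemma 2 and a union bound give, for $t\ge1$,
$${\rm pr}(Z>t)\le C\sum_r2^r\exp\{-c2^{r/6}\min(t^2,tB)\}\le C\exp\{-c\min(t^2,tB)\}. \tag{5}$$
Let $Z_{ji}$ be $2^{-i/2}Z$ for the batch of size $2^ik_j$ at level $j$. In that batch, $\hat f(b)-\hat f(a)$ is within $Z_{ji}\,d(a,b)^{1/3}k_j^{-1/2}$ of $f(b)-f(a)$.

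By (5), ${\rm pr}(Z_{ji^*}>z)\le CJ^{-cz}$. Fix $z$ so that $cz\ge3$. The event $\mathcal E=\{Z_{ji^*}\le z\text{ for all }j\}$ then fails with probability $O(J^{-2})$.

*Locating $c_j$.* For $h\in\mathbb Z$ put $k_h=9^hk_0$ and
$$S_h=\{a:f(b)-f(a)\le z\,d(a,b)^{1/3}k_h^{-1/2}\text{ for all }b\}.$$
These sets decrease, contain every best cell, and do not depend on $\preceq$. Let $a_h$ be as in Lemma 3. We use two consequences of the definitions.

- If $Z_{ji}\le z$, every cell of $S_j$ is plausible in that batch.
- If $3^hz\ge2z+Z_{ji}$, every cell plausible in that batch lies in $S_{j-h}$.

Let $h_j\ge1$ be the least integer with $3^{h_j}z\ge2z+\max_iZ_{ji}$. By (5), ${\rm pr}(h_j\ge h)\lesssim27^{-h}$. The second consequence gives $c_j\in S_{j-h_j}$.

On $\mathcal E$ we also have $c_j\preceq a_j$, by induction on $j$. It holds at $j_0$ because $c_{j_0}$ is the first cell. A retained cell satisfies $c_{j-1}\preceq a_{j-1}\preceq a_j$. A replacement comes no later than $a_j$, because $a_j$ is plausible in the last batch. Hence, on $\mathcal E$,
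$$a_{j-h_j}\preceq c_j\preceq a_j\qquad(j>j_0). \tag{6}$$

*Part (b).* Take $j\ge j_0+2$ and $h=\max\{h_j,h_{j-1}+1\}$. Both $c_{j-1}$ and $c_j$ lie in $S_{j-h}$, so
$$k_j\{f(c_j)-f(c_{j-1})\}^2\le z^29^hD(c_{j-1},c_j).$$
Also $|y_j-y_{j-1}|\le2D(c_{j-1},c_j)+2/B$. Lemma 2 applied to one cell gives $k_jE\{f(c_j)-f(y_j)\}^2\lesssim1/B$, and likewise at level $j-1$.

Nodes are intervals for $\preceq$, and $D$ is a metric. So (6) implies that on $\mathcal E$
$$D(c_{j-1},c_j)\le D(a_{j-h},a_j)\le\sum_{i=j-h+1}^jD(a_{i-1},a_i).$$
Insert these bounds in (4), and sum over $j$ and the possible values of $h$:
$$\sum_{j\ge j_0+2}k_jE(\Delta_j^2;\mathcal E)\lesssim\frac JB+\sum_{h\ge1}h\,9^h\,27^{-h}\sum_iD(a_{i-1},a_i).$$
By Lemma 3 the average of the right side over $\preceq$ is $O(1)$.

A bad pilot or a failure of $\mathcal E$ has probability $O(J^{-2})$. By (4), part (a) and the Cauchy–Schwarz inequality, it contributes $O(1/J)$ to each $k_jE\Delta_j^2$. The term $j=j_0+1$ is $O(1)$ by (a). This proves (b).

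*Part (c).* The first claim holds because $2^{i^*}\lesssim\log J$ and $B^3\le k_{j_0+1}$.

Suppose the pilot is good and $c_{j-1}\in S_j$. Batch $i+1$ of level $j$ is then used only if $Z_{ji}>z$. By (5), the conditional mean of $n_j$ is $O(k_j)$.

On $\mathcal E$, and for $j\ge j_0+2$, (6) shows that $c_{j-1}\notin S_j$ forces $a_{j-1-h_{j-1}}\ne a_j$. Summing over $j$ and $h$ as above and using Lemma 3, the expected number of such levels is $O\{(3/2)^R\}=O(J^{0.6})$. A bad pilot or a failure of $\mathcal E$ adds $O(1)$ levels in expectation. Each exceptional level has $n_j/k_j\lesssim\log J$, so the total is $O(J+J^{0.6}\log J)=O(J)$. ∎

For the next two lemmas let $b^+,b^-\ge0$ be bounded measurable functions on $[0,1]$. Put
$$\lambda=\int_0^1(b^++b^-),\qquad f(u)=\int_0^u(b^+-b^-),\qquad M=\max f .$$
For $s>0$, let $V_s$ be the process that starts at zero and jumps up and down at rates $b^+/s$ and $b^-/s$. Its jump sizes are independent exponentials with mean $s$. Define $g(s)=E\max_uV_s(u)$.

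**Lemma 5 (Continuation to complex sample sizes).** The function $g$ extends analytically to $\sigma:={\rm Re}\,s>0$, where
$$|g(s)-M|\lesssim(|s|/\sigma)^2\{\sigma+(\lambda\sigma)^{1/2}\}.$$

*Proof.* *Step 1: an evolution equation.* For ${\rm Re}\,s>0$ define
$$\mathsf E^\pm\phi(x)=\int_0^\infty s^{-1}e^{-y/s}\phi(x\pm y)\,dy,\qquad\mathsf A^\pm=(\mathsf E^\pm-I)/s.$$
Let $\Pi$ be multiplication by $1\{x<0\}$ and let $\mathsf A_u=b^+(u)\mathsf A^++b^-(u)\mathsf A^-$. Let $w_u$ solve
$$-\partial_uw_u=\Pi\mathsf A_uw_u,\qquad w_1=1\{x<0\}.$$
The operators are bounded on $L^\infty$ and $L^1$, and analytic in $s$, so Picard iteration gives a unique solution. For real $s$ this is the backward equation for
$$w_u(x)={\rm pr}\{x+V_s(v)-V_s(u)<0\text{ for all }v\in[u,1]\}.$$
Hence $g(s)=\int_{-\infty}^0(1-w_0)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\kappa>0$ put
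$$\xi=x-f(u)+M,\qquad\chi(\xi)=\chi_0(\kappa\xi),\qquad\phi_u(x)=w_u(x)-\chi(\xi).$$
Since $f\le M$, both $\chi(\xi)$ and $\phi_u$ vanish for $x\ge0$. Integration by parts gives $\mathsf A^\pm\chi=\pm\chi'+s\mathsf E^\pm\chi''$. The first-order terms cancel against $\partial_u\chi(\xi)=-f'(u)\chi'(\xi)$, leaving
$$-\partial_u\phi_u=\Pi\mathsf A_u\phi_u+s\,\Pi(b^+\mathsf E^++b^-\mathsf E^-)\chi''(\xi). \tag{7}$$
The terminal value $\phi_1$ is bounded by one and has compact support in $\{\xi\ge-1/\kappa\}$. So $\phi_0$ is an analytic $L^1$-valued function of $s$. The formula
$$g(s)=M+\int_{-\infty}^0(1-\chi)-\int\phi_0 \tag{8}$$
gives the analytic extension, which by uniqueness does not depend on $\kappa$. The middle term lies in $[0,1/\kappa]$.

Dividing $s$ and $b^\pm$ by a positive number divides $g$, $M$ and $\lambda$ by that number. We may therefore assume $\sigma=1$. Put
$$\beta=|s|\ge1,\qquad\kappa=\{8\beta^2(1+\lambda^{1/2})\}^{-1}.$$
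It remains to show that $\|\phi_0\|_1\lesssim1/\kappa$.

*Step 2: the weighted operators.* Let $\gamma=\pm\kappa$. Because ${\rm Re}(1/s)=\beta^{-2}\ge8\kappa$, the operators $e^{\gamma x}\mathsf E^\pm e^{-\gamma x}$ have norm at most $2\beta$ on $L^2$. The operator $e^{\gamma x}\mathsf A^\pm e^{-\gamma x}$ is the Fourier multiplier $\zeta/(1-s\zeta)$, where $\zeta=\pm({\rm i}\vartheta-\gamma)$ and $\vartheta$ is the frequency. Now
$${\rm Re}\frac\zeta{1-s\zeta}-{\rm Re}\,\zeta=\frac{({\rm Re}\,\zeta)(1-|1-s\zeta|^2)-|\zeta|^2}{|1-s\zeta|^2}.$$
Since $\kappa\beta^2\le1/8$, the numerator is at most
$$\kappa(2\beta|\zeta|+\beta^2|\zeta|^2)-|\zeta|^2\le2\kappa\beta|\zeta|-|\zeta|^2/2\le2\kappa^2\beta^2 .$$
It can be positive only when $|\zeta|<4\kappa\beta$, and then the denominator is at least $1/4$. The multiplier therefore has real part at most $\mp\gamma+8\kappa^2\beta^2$.

*Step 3: the energy estimate.* By Step 2, the Picard iteration for (7) also converges in the weighted $L^2$ spaces. Let $\Phi_u=e^{\gamma\xi}\phi_u$. In the equation for $-\partial_u\Phi_u$, differentiating the weight adds $\gamma(b^+-b^-)\Phi_u$. This cancels the terms $\mp\gamma$ of Step 2.

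Take the inner product with $\Phi_u$. The projection drops out because $\Pi\Phi_u=\Phi_u$. Using $\|e^{\gamma\xi}\chi''\|_2\lesssim\kappa^{3/2}$, we obtain for almost every $u$
$$-\partial_u\|\Phi_u\|_2\le(b^++b^-)\left(8\kappa^2\beta^2\|\Phi_u\|_2+C\beta^2\kappa^{3/2}\right).$$
Since $\lambda\kappa^2\beta^2\le1$, Grönwall's inequality gives
$$\|\Phi_u\|_2\lesssim\|\Phi_v\|_2+\kappa^{-1/2}\qquad(u\le v). \tag{9}$$

First take $\gamma=-\kappa$ and $v=1$. The support of $\phi_1$ gives $\|\Phi_1\|_2\lesssim\kappa^{-1/2}$. Hence $\|e^{-\kappa\xi}\phi_u\|_2\lesssim\kappa^{-1/2}$ for all $u$.

Next let $u^*$ maximize $f$. At $u^*$ we have $\xi=x$, so $\phi_{u^*}$ is supported in $\{\xi\le0\}$ and
$$\|e^{\kappa\xi}\phi_{u^*}\|_2\le\|e^{-\kappa\xi}\phi_{u^*}\|_2\lesssim\kappa^{-1/2}.$$
Apply (9) with $\gamma=\kappa$, $v=u^*$ and $u=0$. The two bounds at $u=0$ together give $\|e^{\kappa|\xi|}\phi_0\|_2\lesssim\kappa^{-1/2}$. The Cauchy–Schwarz inequality then gives $\|\phi_0\|_1\lesssim1/\kappa$. ∎

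**Lemma 6 (Extrapolation).** For every $K\ge1$ we have $\sum_r|\Omega_K\pi_r|\le e^{CK}$ and
$$\Big|\sum_r(\Omega_K\pi_r)\,g(s_r)-M\Big|\lesssim K^{-1}+(\lambda/K)^{1/2}.$$

*Proof.* On $|t|=1$,
$$|\pi_r(t)|\le\frac{(33K)^{6K}}{r!\,(6K-r)!}\le(11e)^{6K}.$$
This bounds each coefficient of $\pi_r$ and proves the first claim.

Let $\psi(t)=g(2-2t)-M$, which is analytic in the unit disc. Let $\tilde\psi=\sum_r\psi(t_r)\pi_r$. Since $\sum_r\pi_r=1$ and $\Omega_K1=1$, the quantity to be bounded is $|\Omega_K\tilde\psi|$.

We first bound $\Omega_K\psi$. Put $W(\vartheta)=\sum_{j\in\mathbb Z}\omega(j/K)e^{j/K}e^{-{\rm i}j\vartheta}$. Then
$$\Omega_K\psi=\frac1{2\pi}\int_{-\pi}^\pi\psi(e^{-1/K+{\rm i}\vartheta})W(\vartheta)\,d\vartheta.$$
Four summations by parts give $|W(\vartheta)|\lesssim K(1+K|\vartheta|)^{-4}$. On this circle, $s=2-2t$ has $\sigma\ge1/K$ and $|s|\le2(1+K|\vartheta|)/K$. Lemma 5 gives
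$$|\psi|\lesssim(1+K|\vartheta|)^2\{K^{-1}+(\lambda/K)^{1/2}\}.$$
Integrating, $|\Omega_K\psi|\lesssim K^{-1}+(\lambda/K)^{1/2}$.

Next, Hermite's remainder formula states that
$$\psi(t)-\tilde\psi(t)=\frac1{2\pi{\rm i}}\oint_{|v|=1/2}\frac{\psi(v)}{v-t}\prod_r\frac{t-t_r}{v-t_r}\,dv.$$
For $|t|\le1/10$ each factor in the product has modulus at most $1/2$, and $|\psi(v)|\lesssim1+\lambda^{1/2}$. The $j$th Taylor coefficient of $\psi-\tilde\psi$ is thus $O\{10^j64^{-K}(1+\lambda^{1/2})\}$. Summing over $j\le K$ gives $|\Omega_K(\psi-\tilde\psi)|\lesssim(1+\lambda^{1/2})/K$. ∎

### B.3 The proof of Proposition 1: upper bounds

*Cases 1 and 2.* Replacing the population by $m$ sampled sub-groups changes the target by a mean-zero amount with variance at most $1/m$. So assume $L\le m$. Then $m\le k_J\lesssim m$.

The expectation of (2) telescopes to $\sum_lp_lEf_l(y_J)$. By Lemma 4(a) its bias is $O(m^{-1/2})$.

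Within a sub-group, Lemma 4(a) also gives ${\rm var}(\Delta_0)\lesssim1/k_0$. Parts (a) and (b) hold in every sub-group, and so hold on average over the shares. Therefore
$${\rm var}(\hat\theta^L)\lesssim\sum_l\frac{p_l^2}{Lp_lk_0}+\sum_{j=1}^{j_0}\frac1{j_0m}+\frac1m\sum_{j>j_0}k_jE\Delta_j^2\lesssim\frac1m .$$
Take $m=\lceil C\varepsilon^{-2}\rceil$. By Chebyshev's inequality each of the two bounds is estimated within $\varepsilon$ with probability at least $0.98$. For this $m$ we have $J\lesssim H$.

The terms of (2) with $j\le j_0$ use $O(j_0^2m)=O(Jm)$ subjects. A run carried to level $j$ also passes through the earlier levels, and $\sum_{j\ge h}\lceil m/k_j\rceil\lesssim m/k_h$. By Lemma 4(c), the remaining terms use $O(mJ\log J)$ subjects if every batch is recruited. This proves Case 2.

With early stopping, Lemma 4(c) gives $O(mJ)$ subjects in expectation. Halt the experiment at twenty times this bound. By Markov's inequality this adds at most $0.05$ to the error probability, which proves Case 1.

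*Case 3.* Analyze $T_r$ as if the sample were infinite. This changes some $T_r$ with probability at most $(6K+1)e^{-cn}$, which is below $0.01$ at the stated sample size.

By ignorability and Poisson thinning, the kept subjects in sub-group $l$ and arm $w$ form a Poisson process with intensity $(m/s_r)p_lF_{wl}$. These processes are independent. After the map of Lemma 1, the signed partial sums in sub-group $l$ are a copy of $V_{s_r}$ with $\lambda=2mp_l$ and $M=mp_l\max f_l$. Lemma 6 and the Cauchy–Schwarz inequality bound the bias of (3) by
$$\frac Cm\sum_l\left\{\frac1K+\Big(\frac{mp_l}K\Big)^{1/2}\right\}\lesssim\frac L{mK}+\Big(\frac L{mK}\Big)^{1/2}. \tag{10}$$

The process $V_s-f$ is a martingale with terminal variance $2s\lambda$. Doob's inequality gives ${\rm var}(\max V_s)\le8s\lambda$, so ${\rm var}(T_r)\lesssim1/m$. Choose $c_0$ so that $\sum_r|\Omega_K\pi_r|\lesssim L^{1/4}$. The standard deviation of (3) is then
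$$O(L^{1/4}m^{-1/2})=O[\{L/(mK)\}^{1/2}].$$
Since $K\asymp\log(eL)$ and $m=\eta n/2$, Chebyshev's inequality completes the proof. ∎

### B.4 The proof of Proposition 1: lower bounds

By shifting $Y(1)$ we may take $\delta=0$. Let $p_l=1/L$. Let $Y(0)$ be Bernoulli$(1/2)$, and let $Y(1)$ be Bernoulli$\{(1+\tau_l)/2\}$ in sub-group $l$. In Case 3 take $e(x)\equiv\eta$. Controls carry no information, and
$$\theta^L=\frac1{2L}\sum_l(\tau_l)_+ .$$

Distinguishing $\tau_l\equiv0$ from $\tau_l\equiv6\varepsilon$ requires an expected number of treated subjects of order $\varepsilon^{-2}$. This proves Cases 1 and 2 when $H$ is bounded and Case 3 when $L$ is bounded. So we may assume they exceed any universal constant.

We draw the $\tau_l$ independently from one of two priors. Suppose the two prior means of $\theta^L$ differ by at least $8\varepsilon$, and both prior variances are at most $\varepsilon^2/25$. An estimator with margin $\varepsilon$ then identifies the prior with probability at least $0.89$. The two laws of the data must be at total variation distance at least $0.78$. By Pinsker's inequality their Kullback–Leibler divergence is at least $1$.

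*The priors for Cases 1 and 2.* Put $t_j=2^jt_0$ with $t_0=128\varepsilon$. In this proof let $J$ be the largest integer with $4^J\le L/25600$ and $2^Jt_0\le1$. Then $J\asymp H$, and we may assume $J\ge3$. Let $q=1/(4J)$.

For $0\le j<J$, the prior $G$ splits mass $q$ equally between $\pm t_j$, and the prior $G'$ splits mass $q(1+t_0/t_j)$ in the same way. The remaining mass is at zero. The means of $\theta^L$ differ by $Jqt_0/4=8\varepsilon$. The variances are at most $t_{J-1}^2/(4L)\le\varepsilon^2/25$.

Code the treated outcomes of one sub-group as $\pm1$, with partial sums $S_k$. Relative to fair signs, the symmetric mixture on $\pm t_j$ has likelihood ratio
$$\Lambda_j(k)=(1-t_j^2)^{k/2}\cosh(S_k\,{\rm artanh}\,t_j).$$
The likelihood ratios under $G$ and $G'$ are
$$\Lambda=\tfrac34+q\sum_j\Lambda_j,\qquad\Lambda'=\Lambda+qt_0\sum_j\frac{\Lambda_j-1}{t_j}\ \ge\ \tfrac12+q\sum_j\Lambda_j .$$

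Let $T$ be the number of treated subjects taken from this sub-group. Condition on the design's randomization, on all control outcomes, and on the outcome sequences of the other sub-groups. Then $T$ is a bounded stopping time. The likelihood ratio between the two priors for the whole experiment is the product over sub-groups of $\Lambda(T)/\Lambda'(T)$. So the total divergence is a sum of terms
$$E_0\{\Lambda\log(\Lambda/\Lambda')\}\le\mathcal K:=E_0\{(\Lambda'-\Lambda)^2/\Lambda'\}.$$
Here everything is evaluated at $T$, and $E_0$ makes this sub-group's signs fair.

*Case 2.* Given the plan, $T=k$ is fixed. Put $x_j=kt_j^2$. We have
$$E_0\Lambda_j^2=\tfrac12\{(1+t_j^2)^k+(1-t_j^2)^k\}\le\cosh x_j.$$
Use $\Lambda'\ge1/2$ for one bound. For the other use $(\Lambda_j-1)^2\le\Lambda_j^2+1$ together with $\Lambda'\ge\max\{q\Lambda_j,1/2\}$. This gives
$$E_0\{(\Lambda_j-1)^2/\Lambda'\}\le\min\{4\sinh^2(x_j/2),\,6J\}.$$
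By the triangle inequality,
$$\mathcal K^{1/2}\le qt_0k^{1/2}\sum_jx_j^{-1/2}\min\{2\sinh(x_j/2),(6J)^{1/2}\}.$$
The $x_j$ increase by factors of four. The terms with $x_j\le1$ sum to $O(1)$. Those with $1<x_j\le\log J$ are at most $e^{x_j/2}x_j^{-1/2}$, which at least doubles with each step, so they sum to $O\{(J/\log J)^{1/2}\}$. The remaining terms form a geometric series of the same order.

Hence $\mathcal K\lesssim k\varepsilon^2/(J\log J)$. Summing over sub-groups and averaging over the plan gives $1\lesssim n\varepsilon^2/(J\log J)$.

*Case 1.* Let $R_k=\max\{k^{1/2},|S_1|,\dots,|S_k|\}$. Doob's inequality and Wald's identity give $E_0R_T^2\le5E_0T$. Since $t_j\le1/2$, the formula for $\Lambda_j$ shows that
$$|\Lambda_j(k)-1|\lesssim t_j^2R_k^2\quad\text{whenever }t_jR_k\le2.$$
Let $A_j=\{t_jR_T\ge1\}$. Summing geometric series over the indices with and without $A_j$,
$$|\Lambda'-\Lambda|\le Cqt_0R_T+qt_0\sum_jt_j^{-1}\Lambda_j1_{A_j}.$$
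Apply the Cauchy–Schwarz inequality to the last sum and use $q\sum_j\Lambda_j\le\Lambda'$. We get
$$\mathcal K\lesssim q^2t_0^2E_0R_T^2+qt_0^2\sum_jt_j^{-2}E_0\{\Lambda_j(T);A_j\}.$$

The process $R_k$ increases by at most one per step. At the first time that $t_jR_k\ge1$ we therefore have $t_jR_k\le2$, and so $\Lambda_j\lesssim1$. Optional stopping gives $E_0\{\Lambda_j(T);A_j\}\lesssim E_01_{A_j}$. Also $\sum_jt_j^{-2}1_{A_j}\lesssim R_T^2$. Thus
$$\mathcal K\lesssim(\varepsilon^2/J)E_0T\lesssim(\varepsilon^2/J)E_GT,$$
where the last step uses $\Lambda\ge3/4$. Summing over sub-groups gives $1\lesssim n\varepsilon^2/J$.

*Case 3.* Take $K=\lceil\log(10L)\rceil$. Scale the two moment-matching laws to $[-A,A]$, with $A=C\varepsilon K$ chosen so that the means of $\theta^L$ differ by at least $8\varepsilon$. The restriction on $\varepsilon$ ensures $A\le1$. The prior variances are at most $A^2/(4L)$, which is below $\varepsilon^2/25$ for large $L$.

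Give the statistician a Poisson$(10n)$ number of subjects. This is at least $n$ with probability above $0.99$, so the total variation distance must still exceed $0.7$. The sub-groups are now independent, each with a Poisson$(k)$ number of treated subjects, where $k=10\eta n/L$.

The likelihood ratios of $\tau$ and $\tau'$ against zero have inner product $e^{k\tau\tau'}$. Expanding the exponential, the squared $L^2$ distance between the two mixture likelihood ratios is at most $4\sum_{i>K}(kA^2)^i/i!$. If $kA^2\le K/e^3$, this is at most $e^{-2K}$. The total variation distance over all sub-groups would then be at most $Le^{-K}\le0.1$, a contradiction. Hence $kA^2>K/e^3$, which gives $n\gtrsim L/\{\eta\varepsilon^2\log(eL)\}$. ∎

### B.5 The proof of Proposition 2

(a) The planned design does not depend on $\delta$. Let it use $n_0\lesssim\varepsilon^{-2}H\log H$ subjects. Repeat it $Q$ times independently, and take the median at each $\delta$.

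The order of the subjects changes only when $\delta$ reaches or leaves a difference between a treated and a control outcome. So each repetition's estimate is constant on each of $O(n_0^2)$ intervals. The target is monotone in $\delta$. The set of thresholds at which a repetition errs by more than $\varepsilon$ is therefore a union of $O(n_0^2)$ intervals.

As $\delta$ varies, any $2Q$ repetitions thus show $O(Qn_0^2)$ patterns of errors. At each $\delta$ the error probability is at most $0.1$. By the VC inequality, fewer than half of the repetitions err at every $\delta$, except with probability $CQn_0^2e^{-cQ}$. Taking $Q\asymp\log\{1/(\alpha\varepsilon)\}$ suffices for both bounds.

(b) The bias bound (10) holds for every $\delta$. Fix $r$, and let $Z_l(\delta)$ be the contribution of sub-group $l$ to $mT_r$, again computed from an infinite sample.

For each arm, take the sup-norm deviation of the weighted empirical distribution function from its mean, and let $D_l$ be the sum over the two arms. For every $\delta$, $Z_l(\delta)$ is within $D_l$ of its target. Doob's inequality gives $ED_l^2\lesssim mp_l$.

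Mark an independent copy of the data with primes. The vector $\{Z_l(\delta)-Z_l'(\delta)\}_l$ takes $O\{(1+N+N')^2\}$ values as $\delta$ varies. Symmetrize over the independent sub-groups, and apply the maximal inequality for finitely many Rademacher sums. With the Cauchy–Schwarz inequality this gives
$$mE\sup_\delta|T_r-ET_r|\lesssim\Big\{E\log(2+N+N')\sum_lE(D_l+D_l')^2\Big\}^{1/2}\lesssim(m\log n)^{1/2}.$$
The uniform stochastic error of (3) thus has mean $O\{L^{1/4}(\log n/m)^{1/2}\}$. When $\log n\le L^{1/3}$ this is $O[\{L/(mK)\}^{1/2}]$. Markov's inequality completes the proof. ∎

### B.6 The proof of Corollary 1

Under (i), draw $m$ values of $X$ and treat them as sub-groups with equal shares. This is the first step of Section B.3, and the rest of that proof is unchanged.

Under (ii), use as sub-groups the cubes of a grid with diameter at most $\{\varepsilon/(4A)\}^{1/s}$. For $x$ in cube $l$ we have $\|F_w(\cdot\mid x)-F_{wl}\|_\infty\le\varepsilon/4$. Each bound is 1-Lipschitz in each arm's distribution function. So the sub-group bounds are within $\varepsilon/2$ of $\theta^L_X(\delta)$ and $\theta^U_X(\delta)$. Apply Proposition 1 with margin $\varepsilon/2$, noting that $H\lesssim\log(1/\varepsilon)$ for any number of cubes. ∎
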